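# A Short Analysis of the Weighted Strategy for Non-stationary Parametric Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discounting old observations is a standard way to run a parametric bandit algorithm in a drifting environment. Wang, Zhao and Zhou (2023) gave discounted UCB algorithms for Linear Bandits (LB), Generalized Linear Bandits (GLB) and Self-Concordant Bandits (SCB) with dynamic regret $\tilde O(d^{3/4}P_T^{1/4}T^{3/4})$, where $d$ is the dimension, $T$ the horizon and $P_T$ the path length. We give one short proof of their LB and GLB theorems that imports no concentration inequality and no potential lemma. The parameter drift is summarized by a scalar that does not involve the arms. This scalar enters the confidence radius through one Cauchy–Schwarz inequality and is summed through one triangle inequality. The steps we remove lose a factor $\sqrt d$, so the same algorithms with a retuned discount factor attain $\tilde O(d^{5/8}P_T^{1/4}T^{3/4})$. The argument extends to drifting SCB.

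## 1 INTRODUCTION

In a non-stationary parametric bandit, the mean reward of an arm $x\in\mathbb R^d$ at round $t$ is $\mu(x^\top\theta_t)$, where $\mu$ is known and the parameter $\theta_t$ is unknown and moves over time. The identity $\mu$ gives Linear Bandits (LB), and a general increasing $\mu$ gives Generalized Linear Bandits (GLB). Self-Concordant Bandits (SCB) are a subclass of GLB containing the logistic model. The movement is measured by the path length $P_T=\sum_{t=1}^{T-1}\|\theta_{t+1}-\theta_t\|_2$.

The weighted strategy follows $\theta_t$ by discounting past samples at a geometric rate $\gamma$. Its estimation error has a *variance* part, caused by noise, and a *bias* part, caused by drift. Wang et al. (2023) showed that both can be measured in one local norm, which led to simple algorithms for all three models. Their extended version (Wang et al., 2026) reduces the variance part to the standard self-normalized inequality, and is the simplest analysis of these algorithms that we know.

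Both versions follow each parameter increment separately through the covariance matrix. They expand $\theta_s-\theta_t$ into increments, exchange two sums, take norms sample by sample, and control these norms by a trace bound. The resulting double sum over rounds and increments must then be evaluated. Both versions also rely on a self-normalized inequality and a weighted potential lemma.

**Our Results.** We show that this bias analysis can be dropped. At round $t$, the past rewards come from the model with the *fixed* parameter $\theta_t$, up to errors in their means. A least-squares fit does not amplify such errors in the weighted Euclidean norm. The drift therefore matters only through the number

$$D_t=\Big(\sum_{s<t}\gamma^{t-1-s}\|\theta_s-\theta_t\|_2^2\Big)^{1/2},\tag{1}$$

which contracts by $\sqrt\gamma$ in each round, up to the newest increment. The regret proof becomes the stationary UCB proof with two added inequalities for the drift, (10) and (11) below. Section 5 gives it in full for LB and GLB together, including the concentration and potential steps.

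This proves the three theorems of Wang et al. (2023) on drifting environments, for their algorithms, with the drift term smaller by a factor $\sqrt d$. Table 1 compares the tuned rates. Their Theorem 4, on a different algorithm for piecewise-stationary environments, is not treated here.

*Table 1: Tuned dynamic regret, omitting logarithms and the stationary $\sqrt T$ term. The constants $c_\mu\le k_\mu$ bound the slope of $\mu$.*

| Model | Wang et al. (2023, 2026) | This paper |
|---|---|---|
| Drifting LB | $d^{3/4}P_T^{1/4}T^{3/4}$ | $d^{5/8}P_T^{1/4}T^{3/4}$ (Theorem 1) |
| Drifting GLB | $k_\mu^{5/4}c_\mu^{-3/4}d^{3/4}P_T^{1/4}T^{3/4}$ | $k_\mu^{5/4}c_\mu^{-3/4}d^{5/8}P_T^{1/4}T^{3/4}$ (Theorem 1) |
| Drifting SCB | $k_\mu^{5/4}c_\mu^{-1/2}d^{3/4}P_T^{1/4}T^{3/4}$ | $k_\mu^{5/4}c_\mu^{-1/2}d^{5/8}P_T^{1/4}T^{3/4}$ (Theorem 2) |

## 2 RELATED WORK

**Linear Bandits.** Cheung et al. (2019) studied drifting LB with a sliding window, and Russac et al. (2019) introduced the weighted algorithm. The early bias analyses had a gap. Its repairs (Touati and Vincent, 2020; Zhao et al., 2021) use the trace argument described above and give $T^{3/4}$ rates. Wei and Luo (2021) reach the optimal order $P_T^{1/3}T^{2/3}$ with a different algorithm, based on adaptive restarts. Wu (2026) showed that the time-uniform weighted concentration inequality used by Wang et al. (2023) is false, and that the fixed-time version with a union bound repairs it. We follow that repair.

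**Generalized Linear Bandits.** The projection step is due to Filippi et al. (2010), and Faury et al. (2021) gave a weighted algorithm for the drifting case. The self-concordance tools in Appendix A come from Faury et al. (2020) and were adapted to weights by Russac et al. (2021). Lee and Oh (2026) analyze a different estimator, discounted online mirror descent. Their loss-based proof also meets a weighted sum of squared drifts, and their confidence radius has a dimension-free drift term. The regret bound they state scales as $d^{3/4}$.

**Misspecified Models and Standard Tools.** Inequality (10) is the weighted form of the projection bound for misspecified least squares (Zanette et al., 2020, Lemma 8). Hu et al. (2026) also view drift as misspecification, and obtain $T^{2/3}$ rates by restarting algorithms that adapt to it. Our Gaussian integral is the method of mixtures as used by Abbasi-Yadkori et al. (2011). Inequality (12) adapts the comparison of trace and log-determinant of Hazan et al. (2007). These tools are known. Our contribution is the short route through them to the guarantees of the weighted algorithms, and the sharper bounds it gives.

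## 3 LINEAR AND GENERALIZED LINEAR BANDITS

This section recalls LB-WeightUCB and GLB-WeightUCB of Wang et al. (2023) in a common notation and states the main theorem.

### 3.1 Problem Setting

Let $T\ge2$. In round $t\in[T]$ the learner plays $X_t\in\mathcal X\subseteq\mathbb R^d$ and observes $r_t=\mu(X_t^\top\theta_t)+\eta_t$. For a filtration $(\mathcal F_t)$, the vectors $X_t$ and $\theta_t$ are $\mathcal F_{t-1}$-measurable. The noise $\eta_t$ is $\mathcal F_t$-measurable, and for some $R>0$ it satisfies $\mathbb E[e^{a\eta_t}\mid\mathcal F_{t-1}]\le e^{a^2R^2/2}$ for all real $a$. The dynamic regret is

$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}\mu(x^\top\theta_t)-\mu(X_t^\top\theta_t)\Big).$$

**Assumption 1.** Every arm has $\|x\|_2\le L$, and every $\theta_t$ lies in $\Theta=\{\theta:\|\theta\|_2\le S\}$.

**Assumption 2.** The function $\mu$ is continuously differentiable and $k_\mu$-Lipschitz, and $c_\mu=\inf_{x\in\mathcal X,\theta\in\Theta}\mu'(x^\top\theta)$ is positive.

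LB is the case $\mu(z)=z$, with $k_\mu=c_\mu=1$. We write $\|u\|_A=\sqrt{u^\top Au}$. The notation $\tilde O$ hides logarithmic factors and the dependence on $L,S,R$. As in Wang et al. (2023), it also treats $\max\{1,L^2/\lambda\}$ as a constant, where $\lambda$ is the regularizer. Bound (5) below hides nothing.

### 3.2 Algorithm and Regret Guarantee

The inputs are a discount factor $\gamma\in(0,1)$, a regularizer $\lambda>0$ and a confidence level $\delta\in(0,1)$.

**Estimator.** In round $t$, sample $s<t$ has weight $w_s=\gamma^{t-1-s}$; we suppress the dependence on $t$. Define

$$V_{t-1}=\lambda I+\sum_{s<t}w_sX_sX_s^\top,\qquad y_t=\sum_{s<t}w_sr_sX_s,\qquad g_t(\theta)=\lambda c_\mu\theta+\sum_{s<t}w_s\mu(X_s^\top\theta)X_s.$$

The estimating equation is $g_t(\theta)=y_t$. The LB algorithm uses its solution, and the GLB algorithm projects the solution onto $\Theta$. The estimate $\tilde\theta_t$ and the bonus scale $\kappa$ are

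$$\begin{aligned}&\text{LB:}&&\tilde\theta_t=V_{t-1}^{-1}y_t,&&\kappa=1;\\&\text{GLB:}&&\tilde\theta_t\in\arg\min_{\theta\in\Theta}\|y_t-g_t(\theta)\|_{V_{t-1}^{-1}},&&\kappa=2k_\mu/c_\mu.\end{aligned}\tag{2}$$

**Upper Confidence Bounds.** With the radius

$$\beta_t=\sqrt\lambda\,c_\mu S+R\sqrt{2\log\frac1\delta+d\log\Big(1+\frac{L^2(1-\gamma^{2t})}{\lambda d(1-\gamma^2)}\Big)},\tag{3}$$

both algorithms play

$$X_t\in\arg\max_{x\in\mathcal X}\Big\{\mu(x^\top\tilde\theta_t)+\kappa\beta_{t-1}\|x\|_{V_{t-1}^{-1}}\Big\}.\tag{4}$$

The only effect of drift on the estimation error is to enlarge the radius by a multiple of $D_t$.

**Lemma 1.** *For each fixed $t\in[T]$, with probability at least $1-\delta$, every $x\in\mathcal X$ satisfies*

$$|\mu(x^\top\tilde\theta_t)-\mu(x^\top\theta_t)|\le\kappa\,(\beta_{t-1}+k_\mu LD_t)\,\|x\|_{V_{t-1}^{-1}}.$$

**Theorem 1.** *For all $\gamma\in(0,1)$ and $\lambda>0$, each of the two algorithms satisfies, with probability at least $1-T\delta$,*

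$$R_T\le\frac{4\kappa k_\mu L^2}{\sqrt\lambda}\frac{P_T}{(1-\gamma)^{3/2}}+2\kappa\beta_T\sqrt{\Big(1+\frac{L^2}\lambda\Big)dT\Big((1-\gamma)T+\log\Big(1+\frac{L^2T}\lambda\Big)\Big)}.\tag{5}$$

*In particular, for $\lambda=d/c_\mu^2$ and $\delta=1/(2T^2)$, with probability at least $1-1/T$,*

$$R_T\le\tilde O\Big(\frac{k_\mu^2}{\sqrt d}\frac{P_T}{(1-\gamma)^{3/2}}+\frac{k_\mu}{c_\mu}d\sqrt{1-\gamma}\,T+\frac{k_\mu}{c_\mu}d\sqrt T\Big).\tag{6}$$

*If $\alpha\in\{1,3/2\}$ and $\gamma=1-\max\{1/T,\sqrt{k_\mu c_\mu P_T/(d^\alpha T)}\}$ is positive, this choice gives*

$$R_T\le\begin{cases}\tilde O\big(k_\mu^{5/4}c_\mu^{-3/4}d^{1-\alpha/4}P_T^{1/4}T^{3/4}\big)&\text{if }P_T\ge d^\alpha/(k_\mu c_\mu T),\\[2pt]\tilde O\big(k_\mu c_\mu^{-1}d\sqrt T\big)&\text{otherwise.}\end{cases}$$

Both proofs are in Section 5. For $\gamma\le1-1/T$ the last term of (6) is dominated by the middle one. Thus (6) gives the bounds in Theorems 1 and 2 of Wang et al. (2023), with an additional factor $d^{-1/2}$ on the drift term. The choice $\alpha=1$ is their tuning and gives their rates. The choice $\alpha=3/2$ gives Table 1.

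**Remark 1.** The original statements omit the $\sqrt T$ term while allowing $\gamma>1-1/T$, a range their tunings never use. In that range an additional term is necessary. With $P_T=0$, the original right-hand side tends to zero as $\gamma\to1$. Yet in LB with $\mathcal X=\{\pm1\}$, for one of the constant parameters $\theta=\pm1$, the first round costs $2$ with probability at least $1/2$.

The original statements also leave $\delta$ unspecified. Our value is the one in the original GLB proof. The value $1/(2T)$ in the original LB and SCB proofs relies on time-uniform concentration, which cannot be assumed under discounting (Wu, 2026).

## 4 SELF-CONCORDANT BANDITS

The same scalar $D_t$ controls SCB-WeightUCB of Wang et al. (2023).

### 4.1 Problem Setting

We keep Assumptions 1 and 2 with $L=1$. From the SCB model we use only the following properties, and $\tilde O$ now also hides $m$.

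**Assumption 3.** The link satisfies $|\mu''|\le\mu'$. The reward $r_t$ lies in $[0,m]$, and given $\mathcal F_{t-1}$ it has mean $\mu(X_t^\top\theta_t)$ and variance $\mu'(X_t^\top\theta_t)$.

### 4.2 Algorithm and Regret Guarantee

**Estimator.** Put $\nu=\lambda c_\mu$ and $H_t(\theta)=\nu I+\sum_{s<t}w_s\mu'(X_s^\top\theta)X_sX_s^\top$. The estimate is

$$\tilde\theta_t\in\arg\min_{\theta\in\Theta}\|y_t-g_t(\theta)\|_{H_t(\theta)^{-1}}.\tag{7}$$

**Upper Confidence Bounds.** The arm is chosen by (4), with $\kappa$ replaced by $\tilde\kappa=2\sqrt{1+2S}\,k_\mu/\sqrt{c_\mu}$ and $\beta_t$ replaced by

$$\tilde\beta_t=\sqrt\nu S+\frac{\sqrt\nu}{2m}+\frac{2m}{\sqrt\nu}\log\frac{2^d}\delta+\frac{dm}{\sqrt\nu}\log\Big(1+\frac{k_\mu(1-\gamma^{2t})}{\nu d(1-\gamma^2)}\Big).\tag{8}$$

**Lemma 2.** *Let $K=k_\mu/\sqrt{c_\mu}+\tilde\beta_T\sqrt{k_\mu/(4\nu)}$. For each fixed $t\in[T]$, with probability at least $1-\delta$, every $x\in\mathcal X$ satisfies*

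$$|\mu(x^\top\tilde\theta_t)-\mu(x^\top\theta_t)|\le\tilde\kappa\,(\tilde\beta_{t-1}+KD_t)\,\|x\|_{V_{t-1}^{-1}}.$$

**Theorem 2.** *For all $\gamma\in(0,1)$, with $\lambda=d\log(T)/c_\mu$ and $\delta=1/(2T^2)$, SCB-WeightUCB satisfies, with probability at least $1-1/T$,*

$$R_T\le\tilde O\Big(\frac{k_\mu^2}{\sqrt{c_\mu d}}\frac{P_T}{(1-\gamma)^{3/2}}+\frac{k_\mu}{\sqrt{c_\mu}}d\sqrt{1-\gamma}\,T+\frac{k_\mu}{\sqrt{c_\mu}}d\sqrt T\Big).$$

*If $\alpha\in\{1,3/2\}$ and $\gamma=1-\max\{1/T,\sqrt{k_\mu P_T/(d^\alpha T)}\}$ is positive, this choice gives*

$$R_T\le\begin{cases}\tilde O\big(k_\mu^{5/4}c_\mu^{-1/2}d^{1-\alpha/4}P_T^{1/4}T^{3/4}\big)&\text{if }P_T\ge d^\alpha/(k_\mu T),\\[2pt]\tilde O\big(k_\mu c_\mu^{-1/2}d\sqrt T\big)&\text{otherwise.}\end{cases}$$

This contains Theorem 3 of Wang et al. (2023), read as in Remark 1. The proofs are in Appendix A.

## 5 SIMPLIFIED ANALYSIS FRAMEWORK

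This section is the complete proof of the main theorem.

### 5.1 Proof of Lemma 1

Fix $t$. Write $V=V_{t-1}$ and $a_s=\mu(X_s^\top\theta_s)-\mu(X_s^\top\theta_t)$. The residual of the estimating equation at the true parameter is

$$\xi:=y_t-g_t(\theta_t)=\underbrace{\sum_{s<t}w_sa_sX_s}_{B}+\underbrace{\sum_{s<t}w_s\eta_sX_s}_{N}-\lambda c_\mu\theta_t.\tag{9}$$

**Bias Part.** Since $|a_s|\le k_\mu L\|\theta_s-\theta_t\|_2$, Cauchy–Schwarz gives, for every $u\in\mathbb R^d$,

$$u^\top B\le\Big(\sum_{s<t}w_sa_s^2\Big)^{1/2}\Big(\sum_{s<t}w_s(u^\top X_s)^2\Big)^{1/2}\le k_\mu LD_t\,\|u\|_V.\tag{10}$$

Taking $u=V^{-1}B$ yields $\|B\|_{V^{-1}}\le k_\mu LD_t$.

**Variance Part.** Let $U=\lambda I+\sum_{s<t}w_s^2X_sX_s^\top$, so that $U\preceq V$. For fixed $u$, applying the sub-Gaussian condition successively for $s=t-1,\dots,1$ gives

$$\mathbb E\exp\big(u^\top N/R-\|u\|_U^2/2\big)\le\exp\big(-\lambda\|u\|_2^2/2\big).$$

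Integrate both sides over $u\in\mathbb R^d$. By Tonelli's theorem and the Gaussian integral,

$$\mathbb E\Big[\det(U/\lambda)^{-1/2}\exp\big(\|N\|_{U^{-1}}^2/(2R^2)\big)\Big]\le1.$$

By Markov's inequality, with probability at least $1-\delta$,

$$\|N\|_{V^{-1}}^2\le\|N\|_{U^{-1}}^2\le R^2\big(2\log(1/\delta)+\log\det(U/\lambda)\big).$$

The AM–GM inequality gives $\det(U/\lambda)\le\big(1+L^2\sum_{s<t}w_s^2/(\lambda d)\big)^d$. Also $\|\lambda c_\mu\theta_t\|_{V^{-1}}\le\sqrt\lambda\,c_\mu S$. On this event, (3) and (9) therefore give

$$\|\xi\|_{V^{-1}}\le\beta_{t-1}+k_\mu LD_t.$$

**Prediction Error.** Let $e=\tilde\theta_t-\theta_t$. For LB, $e=V^{-1}\xi$. For GLB, $\theta_t$ is a candidate in the minimization (2), so both $g_t(\tilde\theta_t)$ and $g_t(\theta_t)$ lie within $\|\xi\|_{V^{-1}}$ of $y_t$ in the $V^{-1}$-norm. As $\Theta$ is convex, $\mu'\ge c_\mu$ between $X_s^\top\theta_t$ and $X_s^\top\tilde\theta_t$. Hence

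$$c_\mu\|e\|_V^2\le e^\top\big(g_t(\tilde\theta_t)-g_t(\theta_t)\big)\le2\|e\|_V\|\xi\|_{V^{-1}}.$$

In both cases $k_\mu\|e\|_V\le\kappa\|\xi\|_{V^{-1}}$. The lemma follows because the prediction error at $x$ is at most $k_\mu\|e\|_V\|x\|_{V^{-1}}$. ∎

### 5.2 Proof of Theorem 1

With probability at least $1-T\delta$, the conclusion of Lemma 1 holds in all rounds. Apply it to the best arm and to $X_t$, and use (4) together with $\|x\|_{V_{t-1}^{-1}}\le L/\sqrt\lambda$. This gives

$$R_T\le\frac{2\kappa k_\mu L^2}{\sqrt\lambda}\sum_{t=1}^TD_t+2\kappa\beta_T\sum_{t=1}^T\|X_t\|_{V_{t-1}^{-1}}.$$

Each sum is controlled by a one-step inequality.

**Bias Part.** Write $\theta_s-\theta_{t+1}=(\theta_s-\theta_t)+(\theta_t-\theta_{t+1})$. The triangle inequality for the weighted Euclidean norm in (1) gives

$$D_{t+1}\le\sqrt\gamma\,D_t+\frac{\|\theta_{t+1}-\theta_t\|_2}{\sqrt{1-\gamma}}.\tag{11}$$

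Sum over $t<T$, and use $D_1=0$ and $1-\sqrt\gamma\ge(1-\gamma)/2$. We obtain $\sum_{t\le T}D_t\le2P_T/(1-\gamma)^{3/2}$.

**Variance Part.** By definition, $V_t=\gamma V_{t-1}+X_tX_t^\top+(1-\gamma)\lambda I$, so $X_tX_t^\top\preceq V_t-\gamma V_{t-1}$. Applying $z\ge1+\log z$ to the eigenvalues of $V_t^{-1}V_{t-1}$, which are positive, we get

$$\|X_t\|_{V_t^{-1}}^2\le d-\gamma\operatorname{tr}(V_t^{-1}V_{t-1})\le(1-\gamma)d+\gamma\log\frac{\det V_t}{\det V_{t-1}}.\tag{12}$$

The logarithms telescope to at most $d\log(1+L^2T/\lambda)$. Moreover, $V_t\preceq V_{t-1}+L^2I\preceq(1+L^2/\lambda)V_{t-1}$, so

$$\sum_{t=1}^T\|X_t\|_{V_{t-1}^{-1}}^2\le\Big(1+\frac{L^2}\lambda\Big)d\Big((1-\gamma)T+\log\Big(1+\frac{L^2T}\lambda\Big)\Big).$$

Cauchy–Schwarz over $t$ now proves (5).

**Tuning.** For $\lambda=d/c_\mu^2$ and $\delta=1/(2T^2)$ we have $\beta_T=\tilde O(\sqrt d)$ and $\kappa k_\mu/\sqrt\lambda\le2k_\mu^2/\sqrt d$, which gives (6). Both stated choices of $\gamma$ satisfy $1-\gamma\ge1/T$ and $(1-\gamma)^2\ge k_\mu c_\mu P_T/(d^{3/2}T)$. The middle term of (6) then dominates the other two, and substituting $\gamma$ into it gives the stated rates. ∎

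**Remark 2.** Inequalities (10) and (11) replace Lemmas 4 and 6 of Wang et al. (2023) and the double sums in their regret proofs. That analysis moves the $V^{-1}$-norm inside the sum defining $B$. It then needs the trace bound $\sum_sw_s\|X_s\|_{V^{-1}}^2\le d$, which is the source of the extra $\sqrt d$. Inequality (10) keeps the sum intact. It also removes the arms and the link function before any increment of $\theta_t$ appears, which is why a scalar recursion suffices.

## 6 CONCLUSION

The regret bounds of the weighted strategy follow from the stationary UCB argument once the drift is recorded in the scalar $D_t$. This gives a short common proof for LB and GLB, extends to SCB, and lowers the dimension factor from $d^{3/4}$ to $d^{5/8}$. The exponents of $P_T$ and $T$ are unchanged. Our argument does not decide whether these algorithms can attain the optimal order $P_T^{1/3}T^{2/3}$.

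## A Analysis of SCB-WeightUCB

### A.1 Proof of Lemma 2

Fix $t$. Keep $V,\xi,B,N$ from Section 5.1 and write $H=H_t(\theta_t)$.

**Bias Part.** Since $H\succeq c_\mu V$, inequality (10) gives $\|B\|_{H^{-1}}\le k_\mu D_t/\sqrt{c_\mu}$. Also $\|\nu\theta_t\|_{H^{-1}}\le\sqrt\nu S$.

**Variance Part.** We use the truncated mixture of Faury et al. (2020), with the true variances. Let

$$W=\nu I+\sum_{s<t}w_s^2\mu'(X_s^\top\theta_s)X_sX_s^\top,\qquad Z(h)=\int_{\|u\|_2\le h}e^{-\nu\|u\|_2^2}\,du.$$

If $\|u\|_2\le1/m$, then $|w_s\eta_su^\top X_s|\le1$. The bound $e^z\le1+z+z^2$ on $[-1,1]$ and successive conditioning give $\mathbb E\,e^{u^\top N-\|u\|_W^2}\le e^{-\nu\|u\|_2^2}$. By Markov's inequality, with probability at least $1-\delta$,

$$J:=\int_{\|u\|_2\le1/m}e^{u^\top N-\|u\|_W^2}\,du\le\frac{Z(1/m)}\delta\le\frac{2^dZ(1/(2m))}\delta.$$

To bound $N$ we may assume $N\ne0$. Put $\rho=\sqrt\nu/(2m)$ and $u_0=\rho W^{-1}N/\|N\|_{W^{-1}}$. As $W\succeq\nu I$, the points $u_0+v$ with $\|v\|_W\le\rho$ lie in the domain of $J$. At such a point the exponent equals $\rho\|N\|_{W^{-1}}-\rho^2-\|v\|_W^2$ plus a term linear in $v$. Pairing $v$ with $-v$ shows that dropping the linear term can only decrease the integral. A change of variables then gives

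$$J\ge e^{\rho\|N\|_{W^{-1}}-\rho^2}\det(W/\nu)^{-1/2}\,Z(1/(2m)).$$

Compare the two bounds on $J$, and bound the determinant by AM–GM using $\mu'\le k_\mu$. By (8),

$$\|N\|_{W^{-1}}\le\rho+\frac1\rho\Big(\log\frac{2^d}\delta+\frac12\log\det\frac W\nu\Big)\le\tilde\beta_{t-1}-\sqrt\nu S.$$

**Change of Norm.** The matrix $W$ contains $\mu'(X_s^\top\theta_s)$, whereas $H$ contains $\mu'(X_s^\top\theta_t)$. The proof of Lemma 9 in Wang et al. (2023) does not distinguish the two. Their difference is again controlled by $D_t$.

On the segment joining the two arguments, $|(\sqrt{\mu'})'|=|\mu''|/(2\sqrt{\mu'})\le\sqrt{k_\mu}/2$. Hence

$$\sqrt{\mu'(X_s^\top\theta_s)}\le\sqrt{\mu'(X_s^\top\theta_t)}+\tfrac12\sqrt{k_\mu}\,\|\theta_s-\theta_t\|_2.$$

Using $w_s^2\le w_s$ and the triangle inequality, every $u$ satisfies

$$\|u\|_W\le\|u\|_H+\tfrac12\sqrt{k_\mu}\,D_t\|u\|_2\le\Big(1+D_t\sqrt{k_\mu/(4\nu)}\Big)\|u\|_H.$$

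By duality, $\|N\|_{H^{-1}}\le\big(1+D_t\sqrt{k_\mu/(4\nu)}\big)\|N\|_{W^{-1}}$. Adding the three parts of (9) gives

$$\|\xi\|_{H^{-1}}\le\tilde\beta_{t-1}+KD_t.$$

**Prediction Error.** Let $e=\tilde\theta_t-\theta_t$ and $Q=e^\top(g_t(\tilde\theta_t)-g_t(\theta_t))$. As in Section 5.1, $Q\ge c_\mu\|e\|_V^2$.

Let $z,z'$ be $X_s^\top\tilde\theta_t$ and $X_s^\top\theta_t$, in either order. Since $|z-z'|\le2S$ and $|(\log\mu')'|\le1$, the secant slope of $\mu$ between them is at least

$$\mu'(z)\int_0^1\exp(-2Sv)\,dv\ge\frac{\mu'(z)}{1+2S}.$$

Thus $\|e\|_{H_t(\theta)}^2\le(1+2S)Q$ for both $\theta=\tilde\theta_t$ and $\theta=\theta_t$. Inserting $y_t$ into $Q$ and using the minimality in (7), we get

$$Q\le\|e\|_{H_t(\tilde\theta_t)}\|g_t(\tilde\theta_t)-y_t\|_{H_t(\tilde\theta_t)^{-1}}+\|e\|_H\|\xi\|_{H^{-1}}\le2\sqrt{(1+2S)Q}\,\|\xi\|_{H^{-1}}.$$

Therefore $k_\mu\|e\|_V\le k_\mu\sqrt{Q/c_\mu}\le\tilde\kappa\|\xi\|_{H^{-1}}$. The prediction error at $x$ is at most $k_\mu\|e\|_V\|x\|_{V^{-1}}$, which proves the lemma. ∎

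### A.2 Proof of Theorem 2

Lemma 2 has the form of Lemma 1, with $(\kappa,\beta_t,k_\mu L)$ replaced by $(\tilde\kappa,\tilde\beta_t,K)$. Section 5.2 therefore gives (5) with leading coefficients $4\tilde\kappa K/\sqrt\lambda$ and $2\tilde\kappa\tilde\beta_T$.

For $\nu=d\log T$ and $\delta=1/(2T^2)$, formula (8) gives $\tilde\beta_T=\tilde O(\sqrt d)$. Since $c_\mu\le k_\mu$, it follows that $K=\tilde O(k_\mu/\sqrt{c_\mu})$ and $\tilde\kappa K/\sqrt\lambda=\tilde O(k_\mu^2/\sqrt{c_\mu d})$. This proves the first bound.

Both stated choices of $\gamma$ satisfy $1-\gamma\ge1/T$ and $(1-\gamma)^2\ge k_\mu P_T/(d^{3/2}T)$. The middle term of the bound then dominates, and substituting $\gamma$ into it gives the stated rates. ∎
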